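# The Exact Cost of Impacts in Lifted Koopman Dynamics for Legged Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman methods replace the dynamics of a legged robot by a linear model in a learned latent space, and improve the model by raising the latent dimension $n$. Existing rates in $n$ rest on assumptions about the spectrum or the learned features. This paper asks what a footfall costs when the embedding and the matrices are chosen optimally. For closed-loop trajectories with impacts, sampled finely over a fixed horizon, we prove that the optimal discounted prediction loss has order exactly $1/n$. When stride times vary and the impact covariance has fixed principal axes, we determine the constant. For a steady gait it is proportional to $(\operatorname{tr}J^{1/2})^2$, where $J$ is the second moment of the jumps per window. In general it solves an interval selection problem: at each frequency, a time-invariant model with $d$ outputs can leave at most $d$ time intervals unresolved. As a consequence, the best squared $L^2(0,1)$ error for a unit step at $\tau$ by $n$ complex exponentials is asymptotic to $\min(\tau,1-\tau)/(\pi^2n)$.

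## 1 Introduction

A lifted linear model allows a legged robot to be controlled by linear Model Predictive Control. The latent dimension sets the size of that model, so it matters how much accuracy each added dimension can buy. Contact makes this question delicate, since velocities jump at every footfall while a linear model predicts with sums of exponentials.

Li et al. (2025) train such models for quadrupeds and humanoids by repeatedly enlarging the dataset and the latent space. They identify contact discontinuities as a main difficulty and warn that the latent dimension may grow rapidly. Their analysis gives an $O(n^{-1/2})$ operator approximation error, assuming that the Koopman eigenvalues decay like $1/i$ and that the embedding consists of the leading eigenfunctions. The later scaling law of Abuduweili et al. (2026) takes the approximation rate as a hypothesis. Neither result bounds the error from below or relates it to the impacts.

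We study the loss that Li et al. minimize, and optimize it over all embeddings and matrices. Our contributions are the following.

1. We show that impacts force a root mean square error of order $n^{-1/2}$, and that this order is attained. No spectral assumption is needed.
2. We compute the leading constant from the sizes and times of the impacts, and construct models that attain it asymptotically.
3. We identify the price of time invariance. It can exceed any constant factor relative to an unconstrained subspace, and coupling the state coordinates can remove it.

## 2 Problem Formulation

### 2.1 Preliminary: Lifted Linear Models

Let $x\in\mathbb R^d$ be the state. Following Shi and Meng (2022) and Li et al. (2025), the embedding is $g(x)=[x;g'(x)]\in\mathbb R^n$, and $P=[I_d,0]$ recovers the state. A model $(g,A,B)$ predicts by

$$\hat z_0=g(x_0),\qquad \hat z_h=A\hat z_{h-1}+Bu_{h-1}.$$

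We scale the prediction window to $[0,1]$ and sample it at $x_h=x(h/H)$ and $u_h=u(h/H)$. Fix $\alpha,\beta\ge0$ and let $\gamma=e^{-\beta/H}$. The population loss is

$$\mathcal L=\mathbb E\,\frac1H\sum_{h=1}^H\gamma^h\Big(|\hat z_h-g(x_h)|^2+\alpha|P\hat z_h-x_h|^2\Big).\tag{1}$$

Let $\mathcal L^*_{n,H}$ be its infimum over all real $A,B$ and all measurable $g'$.

### 2.2 Legged Robot Data

**Assumption 1 (Impacts).** The random trajectory is $x(t)=y(t)+\sum_l\Delta_l\mathbf 1_{t\ge\tau_l}$, with finitely many distinct times $\tau_l\in(0,1)$ and nonzero jumps $\Delta_l$. Moreover, $\mathbb E\big[\|y\|_{H^1}^2+(\sum_l|\Delta_l|)^2\big]<\infty$.

**Assumption 2 (Closed-loop data).** The trajectory is a measurable function of $x(0)$. The input is bounded and is held constant on each interval of a fixed finite partition of $[0,1]$. Any fixed time is an impact time with probability zero.

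**Assumption 3 (Stride variability).** For each fixed $s>0$, the probability that two impacts are exactly $s$ apart is zero.

Define the matrix-valued *impact measure*

$$\nu(I)=\mathbb E\sum_{\tau_l\in I}e^{-\beta\tau_l}\Delta_l\Delta_l^\top .$$

**Assumption 4 (Fixed axes).** One orthonormal basis $e_1,\dots,e_d$ diagonalizes $\nu(I)$ for every $I$.

Assumption 2 models a deterministic policy with a fixed update rate. Assumption 4 always holds for $d=1$. It also holds for windows cut from a stationary gait, because then $\nu(dt)=e^{-\beta t}J\,dt$ for a fixed matrix $J$.

## 3 Optimal Lifting

### 3.1 The Impact Constant

Call $[0,1]\times\{p\}$ the $p$-th *row*, for $p=1,\dots,d$. Let $\mathcal E$ be the family of unions of at most $d$ closed intervals in these rows. Several intervals may lie in the same row. For $E\in\mathcal E$ with rows $E_p$, write $|E|$ for its total length and $\nu(E)=\sum_pe_p^\top\nu(E_p)e_p$. Define

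$$\Phi(\xi)=\inf_{E\in\mathcal E}\Big\{d-|E|+\frac{\nu(E)}{\xi^2}\Big\},\qquad \kappa=\frac1{2\pi}\int_0^\infty\Phi(\xi)\,d\xi .\tag{2}$$

The function $\Phi$ is nonincreasing and is at most $\min\{d,\ \xi^{-2}\operatorname{tr}\nu([0,1])\}$, so $\kappa$ is finite.

Informally, $E$ is the set of times and coordinates left unresolved at frequency $n\xi$. The term $d-|E|$ counts the latent states spent elsewhere, and $\nu(E)/\xi^2$ is the energy of the jumps that are missed.

### 3.2 Theoretical analysis

**Theorem 1.** *Under Assumptions 1 and 2, let $n\to\infty$ and $H/n\to\infty$.*

*(a) If an impact occurs with positive probability, then*

$$0<\liminf n\mathcal L^*_{n,H}\le\limsup n\mathcal L^*_{n,H}<\infty .$$

*(b) If Assumptions 3 and 4 also hold, then*

$$\lim n\mathcal L^*_{n,H}=(1+\alpha)\kappa^2 .$$

The motion between impacts does not enter the constant. The lower bounds remain valid even if the initial latent state may depend on the whole future trajectory. The upper bounds use $B=0$.

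Some condition on $H/n$ is necessary. With $n=d(H+1)$, the embedding can store every sample in the window, and the infimum is zero. The construction is given in Appendix B and the proof in Appendix C.

## 4 Examples

We apply the theorem to four questions. **Q1** What does a steady gait cost? **Q2** Does the position of an impact in the window matter? **Q3** Does it help to model coordinates jointly? **Q4** Is stride variability needed?

We repeatedly use the identity $\int_0^\infty\min(a,b/\xi^2)\,d\xi=2\sqrt{ab}$.

### 4.1 Steady Gaits

**Corollary 1.** *Under Assumptions 1–3, suppose $\nu(dt)=e^{-\beta t}J\,dt$. In the limit of Theorem 1,*

$$n\mathcal L^*_{n,H}\to\frac{1+\alpha}{\pi^2}\Big(\int_0^1e^{-\beta t/2}dt\Big)^2\big(\operatorname{tr}J^{1/2}\big)^2 .$$

*Proof.* Let $J_p$ be the eigenvalues of $J$. Among all measurable sets, the expression in (2) is minimized by $E_p=\{t:J_pe^{-\beta t}\le\xi^2\}$. This set belongs to $\mathcal E$. Hence $\Phi(\xi)=\sum_p\int_0^1\min(1,J_pe^{-\beta t}/\xi^2)\,dt$, and we integrate in $\xi$. ∎

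For fixed jump statistics, the dimension needed for a given small loss is thus proportional to the mean number of footfalls per window. This answers **Q1**.

### 4.2 Position of the Impact

Take $d=1$, $\beta=0$ and $x(t)=t-\tau+\mathbf 1_{t\ge\tau}$, with $\tau$ uniform on $[a,b]\subset(0,1)$. The expression in (2) is piecewise linear in the endpoints of $E$, and the best interval is one of $[0,1]$, $[0,a]$ and $[b,1]$. Therefore

$$\kappa^2=\min(b,1-a)/\pi^2 .$$

An unconstrained subspace does better. The functions $1$, $t$, $\mathbf 1_{[b,1]}$ and the first $n-3$ cosines on $[a,b]$ give mean square error asymptotic to $(b-a)/(\pi^2n)$. The ratio of the two constants is unbounded, so time invariance has a cost that counting dimensions cannot detect. The cost persists when the impact time is known exactly.

**Corollary 2.** *For every $\tau\in(0,1)$,*

$$\lim_{n\to\infty}\ n\inf_{c_j,\lambda_j\in\mathbb C}\int_0^1\Big|\mathbf 1_{t\ge\tau}-\sum_{j=1}^nc_je^{\lambda_jt}\Big|^2dt=\frac{\min(\tau,1-\tau)}{\pi^2}.$$

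The proof is in Appendix C.4. A mid-window impact is the most expensive, which answers **Q2**.

### 4.3 Coupling of Coordinates

Add to the example with uniform $\tau$ a second coordinate with separate impacts and impact measure $q\,dt$, where $q\ge1/(b-a)$. For $\xi^2<1/(b-a)$, the best measurable set in (2) is $[0,a]\cup[b,1]$ in the first row and is empty in the second. For larger $\xi$ it is a union of whole rows. It always has at most two intervals, so

$$\pi\kappa=\sqrt{b-a}+\sqrt q .$$

Two separate models, with the dimension divided optimally, give $\sqrt{\min(b,1-a)}+\sqrt q$ instead. Coupling removes the penalty of Section 4.2 entirely, which answers **Q3**.

### 4.4 Exactly Periodic Gaits

Let $\beta=0$, and let $x(t)$ be the fractional part of $x(0)+Nt$, with $x(0)$ uniform on $[0,1)$ and $N\ge2$ an integer. Then $\kappa^2=N/\pi^2$. However, the modes $e^{2\pi \mathrm ikNt}$ with $|k|<n/2$ give mean square error asymptotic to $1/(\pi^2n)$. Assumption 3 therefore cannot be dropped from part (b), which answers **Q4**.

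## 5 Conclusion and Future Works

Impacts determine the order of the optimal Koopman prediction loss and, under Assumptions 3 and 4, its constant. The result concerns finely sampled windows. The experiments of Li et al. use $H\le24$ and $n$ in the hundreds, so the theorem does not predict their measured errors. It also does not control the conditioning of the optimal models or their closed-loop performance.

Three cases remain open: the constant when the principal axes rotate, the constant when impacts are rigidly spaced, and the regime in which $n/H$ tends to a positive limit.

## Appendix A. Related Works

**Koopman Approximation.** Korda and Mezić (2018) prove convergence as the data and the dictionary grow. Li et al. (2025) and Abuduweili et al. (2026) add conditional rates for the one-step operator error, which is a different quantity from (1). Katayama and Susuki (2024) construct eigenfunctions and linear embeddings for hybrid limit cycles. Their observables agree before and after an impact, so a finite linear combination of them cannot reproduce a jump.

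**Linear Widths.** A moving discontinuity is known to impose an $n^{-1/2}$ barrier on linear subspaces (Ohlberger and Rave, 2015; Greif and Urban, 2019). Constants of the form $(\int\sqrt q)^2/\pi^2$ are classical for unconstrained approximation of processes with Brownian-type covariance (Ritter, 2000). The exponent in Theorem 1(a) is therefore the expected one. To our knowledge, the sharp constant under time invariance and the limit of $d$ intervals are new.

**Rational Approximation.** Glover, Lam and Partington (1991) study $L^2$ rates for delay-type systems, and Baratchart et al. (2015) give general $H^2$ lower bounds. The closest work is François et al. (2025). They bound the error of approximating a shift by a stable recurrence, and match the white-noise bound up to constants using equally spaced poles. These works treat one response on a half-line. Here the window is finite, unstable modes are allowed, and one model serves a random family of vector trajectories.

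We also use equally spaced poles. Lemma 3 adapts the exchange of zeros in de Branges (1968) and the displacement rank idea of Kailath et al. (1979). The rounding in Appendix C.3 is a form of systematic sampling (Madow, 1949).

## Appendix B. Algorithm

Let $\rho=\sqrt n$. For $a>0$ and a finite union $\Omega$ of bounded intervals, put

$$\mathcal C=n\Omega\cap\tfrac{2\pi}a\mathbb Z,\qquad \mathcal K(a,\Omega)=\operatorname{span}\{e^{(-\rho+\mathrm ic)t}:c\in\mathcal C\}.$$

This space has dimension $an|\Omega|/(2\pi)+O(1)$.

**Algorithm 1 (Construction of the prediction space).**

**Input:** a scale $n$; numbers $\epsilon,\eta\in(0,1)$; a partition of $\{\epsilon\le|\xi|<1/\epsilon\}$ into finitely many bands $\Omega$, each a symmetric pair of intervals; and a set $E_\Omega\in\mathcal E$ for each band.

1. Start from $V_0$, the span of $e_p$ and $e^{\mathrm i\mu_kt}e_p$ for all $p$ and all $\mu_k=(2k+1)\pi$ with $|\mu_k|<\epsilon n$.
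2. For each band, call a row *free* if it does not meet $E_\Omega$. In the other rows, the complement of $E_\Omega$ consists of initial pieces $[0,a)$, terminal pieces $(b,1]$ and *islands* $(a,b)$. If $m$ rows are free, there are at most $d-(d-m)=m$ islands. Assign a different free row to each island.
3. For each band, add the following spaces.

| Piece | Functions added |
|---|---|
| $[0,a)$ in row $p$ | $f(t)e_p$, for $f\in\mathcal K(a,\Omega)$ |
| $(b,1]$ in row $p$ | $f(1-t)e_p$, for $f\in\mathcal K(1-b,\Omega)$ |
| unassigned free row $p$ | $f(t)e_p$, for $f\in\mathcal K(1,\Omega)$ |
| island $(a,b)$ in row $p$, with free row $p'$ | $f(t)e_{p'}+\eta f(t+1-a)e_p$, for $f\in\mathcal K(1+b-a,\Omega)$ |

**Output:** the sum $V$ of these spaces.

The last line uses the values of $f$ beyond the horizon to resolve the island.

## Appendix C. Proof of the Optimal Loss Asymptotics

### C.1 Preliminary

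Norms of functions are $L^2$ norms, and functions on an interval are extended by zero. We use $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$.

Absorb the discount by setting

$$X(t)=e^{-\beta t/2}x(t)=Y(t)+\sum_lD_l\mathbf 1_{t\ge\tau_l},\qquad D_l=e^{-\beta\tau_l/2}\Delta_l,\qquad M=\sum_l|D_l|.$$

By Assumption 1, $\|Y\|_{H^1}$, $M$ and the total variation $\operatorname{TV}(X)$ are square integrable. Also $\nu(I)=\mathbb E\sum_{\tau_l\in I}D_lD_l^\top$.

A *trajectory space* of order $n$ and step $\sigma>0$ is

$$V=\{t\mapsto CF^{\lfloor(t-t_0)/\sigma\rfloor}\zeta:\ \zeta\in\mathbb C^n\},$$

where $C\in\mathbb C^{d\times n}$, $F\in\mathbb C^{n\times n}$ and $t_0\le0$. For step $0$, it is $\{t\mapsto Ce^{Ft}\zeta\}$. We call it real if $C$ and $F$ are real. Distances to $V$ are taken in $L^2(0,1)$.

For a model, let $\hat X$ equal $\gamma^{h/2}P\hat z_h$ on the cell $[(h-1)/H,h/H)$. Let $\Pi$ denote averaging over these cells.

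**Lemma 1 (Reduction).** *Under Assumption 1, and also Assumption 2 for (i) and (iii), the following hold.*

*(i) Every model has $\hat X\in V+Z$. Here $V$ is a trajectory space of order $n$ and step $1/H$, and $Z$ is a linear space whose dimension is bounded independently of $n$ and $H$. Moreover,*

$$\sqrt{\mathcal L/(1+\alpha)}\ge(\mathbb E\|X-\hat X\|^2)^{1/2}-O(H^{-1/2}).$$

*(ii) If $V$ has step $0$, then $\Pi V$ is a trajectory space of the same order and step $1/H$, and $\operatorname{dist}(X,\Pi V)\le\operatorname{dist}(X,V)+H^{-1/2}\operatorname{TV}(X)$.*

*(iii) If $V$ is real, of order $n-d$ and step $0$, then*

$$\sqrt{\mathcal L^*_{n,H}/(1+\alpha)}\le(\mathbb E\operatorname{dist}(X,V)^2)^{1/2}+O(H^{-1/2}).$$

*Proof.* Let $X^H=X(h/H)$ on the $h$-th cell, so that $\|X-X^H\|^2\le\operatorname{TV}(X)^2/H$. The loss equals $(1+\alpha)\mathbb E\|X^H-\hat X\|^2$ plus a nonnegative term from the last $n-d$ coordinates. The free response lies in a trajectory space with $F=\sqrt\gamma A$. The forced response is linear in the finitely many held input values. This proves (i).

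The cell averages of $Ce^{Ft}\zeta$ are $\tilde C\tilde F^{h-1}\zeta$, where $\tilde F=e^{F/H}$ and $\tilde C=H\int_0^{1/H}Ce^{Ft}dt$. Since $\Pi$ is an orthogonal projection, $\|X-\Pi v\|\le\|X-X^H\|+\|X-v\|$. This proves (ii).

For (iii), let $\zeta$ be the least-norm coefficient vector of the projection of $X$ onto $\Pi V$. It is a real, square integrable function of $x_0$. Truncation makes it bounded at an arbitrarily small cost. Take

$$g'=\epsilon\zeta,\qquad B=0,\qquad A=\gamma^{-1/2}\begin{bmatrix}0&\tilde C/\epsilon\\0&\tilde F\end{bmatrix}.$$

Then $\hat X=\tilde C\tilde F^{h-1}\zeta(x_0)$ on the $h$-th cell. The last $n-d$ coordinates contribute $O(\epsilon^2)$ to the loss. Let $\epsilon\to0$. ∎

Both bounds use a filter that acts as a delay on one band. For $\mathcal C$ as in Appendix B, let $U$ be the unitary Fourier multiplier

$$U(\omega)=\prod_{c\in\mathcal C}\frac{\rho-\mathrm i(\omega-c)}{\rho+\mathrm i(\omega-c)}\quad(\sigma=0),\qquad U(\omega)=\prod_{c\in\mathcal C}\frac{e^{-\mathrm i\sigma(\omega-c)}-e^{-\sigma\rho}}{1-e^{-\sigma\rho}e^{-\mathrm i\sigma(\omega-c)}}\quad(\sigma>0).$$

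Write $U=e^{-\mathrm i\theta}$ with $\theta$ smooth.

**Lemma 2 (Delay on a band).** *If $n\to\infty$ and $n\sigma\to0$, then $\theta'(n\xi)\to a$ uniformly on compact subsets of the interior of $\Omega$.*

*Proof.* Let $w(v)=2\rho/(\rho^2+v^2)$. For $\sigma=0$, we have $\theta'(\omega)=\sum_cw(\omega-c)$. Since $w$ is unimodal, this sum differs from $\frac a{2\pi}\int_{n\Omega}w(\omega-c)\,dc$ by $O(1/\rho)$. At $\omega=n\xi$ the integral tends to $2\pi$, because $\rho/n\to0$.

For $\sigma>0$, each factor contributes the Poisson kernel $\sum_{j\in\mathbb Z}w(\omega-c+2\pi j/\sigma)$. Summed over $c$, the terms with $j\ne0$ are $O(n\rho\sigma^2)=o(1)$. ∎

### C.2 Upper Bound

**Proposition 1.** *Under Assumption 1, compute $\kappa$ in any orthonormal basis. There are real trajectory spaces $V_n$ of order $n$ and step $0$ with $\limsup n\,\mathbb E\operatorname{dist}(X,V_n)^2\le\kappa^2$.*

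*Proof.* **Step 1: Choice of sets.** Let $E(\xi)$ be empty for $|\xi|<\epsilon$ and equal to $E_\Omega$ on each band. On the extra band $\{|\xi|\ge1/\epsilon\}$, let it be the union of all rows. Put

$$\mathcal A=\frac1{2\pi}\int_{\mathbb R}(d-|E(\xi)|)\,d\xi,\qquad\mathcal D=\frac1{2\pi}\int_{\mathbb R}\frac{\nu(E(\xi))}{\xi^2}\,d\xi .$$

The functions $\nu(E)/\xi^2$ are uniformly Lipschitz on $[\epsilon,1/\epsilon]$. Taking small $\epsilon$, narrow bands and near-minimizers in (2) therefore makes $\mathcal A+\mathcal D$ arbitrarily close to $2\kappa$.

The output $V$ of Algorithm 1 has dimension at most $\mathcal An+O(1)$. It is closed under differentiation and conjugation, so it is a real trajectory space of step $0$.

**Step 2: Decomposition into packets.** The functions $e^{\mathrm i\mu_kt}$ form an orthonormal basis of $L^2(0,1)$, and

$$\mathbf 1_{t\ge\tau}=\frac12+\sum_k\frac{e^{\mathrm i\mu_k(t-\tau)}}{\mathrm i\mu_k}.\tag{3}$$

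Integrating (3) against $Y'(\tau)$ gives $\operatorname{dist}(Y,V_0)\le\|Y'\|/(\epsilon n)$. Thus $n\operatorname{dist}(X,V_0)^2$ is bounded by a constant times $(\|Y'\|+M)^2$, uniformly in $n$.

Define $\hat\psi_\Omega(\xi)=\mathbf 1_\Omega(\xi)/(\mathrm i\xi)$ and the *packet* $\psi_{\Omega,\tau}(t)=\sqrt n\,\psi_\Omega(n(t-\tau))$. Take the part of (3) with $\mu_k\in n\Omega$ and substitute $t=\tau+v/n$. For bounded $\Omega$, Riemann sums show that it converges pointwise to $\psi_\Omega(v)$. Its squared norm in $v$ is $n\sum\mu_k^{-2}$, which tends to $\frac1{2\pi}\int_\Omega\xi^{-2}d\xi=\|\psi_\Omega\|^2$. Hence it converges in $L^2$. The unbounded band follows by truncation.

For each trajectory we thus have, modulo $V_0$,

$$\sqrt n\,X=\sum_{l,p,\Omega}D_{l,p}\,\psi_{\Omega,\tau_l}\,e_p+o(1)\quad\text{in }L^2(0,1).\tag{4}$$

**Step 3: Resolving one packet.** We claim that for $0<\tau<a$, the distance from $\psi_{\Omega,\tau}$ to $\mathcal K(a,\Omega)$ in $L^2(0,\infty)$ tends to zero.

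Use $U$ with $\sigma=0$. A function is orthogonal to $\mathcal K(a,\Omega)$ exactly when its Laplace transform vanishes at the points $\rho+\mathrm ic$. By division in the Hardy space, these functions form $UL^2(0,\infty)$. So for $f\in L^2(\mathbb R)$, the distance is at most

$$\|\mathbf 1_{t>0}U^*f\|+\|\mathbf 1_{t<0}f\|.$$

By density we may take $f=\sqrt n\,\psi(n(t-\tau))$, with $\hat\psi$ smooth and compactly supported in the interior of $\Omega$. The second term tends to zero because $\tau>0$. Differentiating $e^{\mathrm i\theta}\hat f$ and applying Lemma 2 gives

$$\|(t-\tau+a)U^*f\|\le\|(t-\tau)f\|+\|f\|\sup_{\xi\in\operatorname{supp}\hat\psi}|\theta'(n\xi)-a|\to0 .$$

Since $a-\tau>0$, the first term also tends to zero.

**Step 4: Total error.** Consider a packet in row $p$ with $(\tau,p)\notin E_\Omega$.

- In an initial piece or an unassigned free row, Step 3 approximates it with error $o(1)$. Reflection gives the same for a terminal piece.
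- In an assigned free row, choose $f$ close to $\psi_{\Omega,\tau}$. The error is at most $\eta\|\psi_\Omega\|+o(1)$.
- In an island $(a,b)$, choose $f$ close to $\eta^{-1}\psi_{\Omega,\tau+1-a}$. This is possible because $1<\tau+1-a<1+b-a$. Then $f$ is $o(1)$ in $L^2(0,1)$, so the error is $o(1)$ in both rows.

The remaining packets in (4) are asymptotically orthogonal, since any two differ in row, band or center. The bound in Step 2 justifies the reverse Fatou lemma, which gives

$$\limsup n\,\mathbb E\operatorname{dist}(X,V)^2\le\sum_\Omega\nu(E_\Omega)\|\psi_\Omega\|^2+O(\eta)=\mathcal D+O(\eta).$$

Order times error is therefore asymptotically at most $\mathcal A\mathcal D+O(\eta)$, and $\mathcal A\mathcal D\le(\mathcal A+\mathcal D)^2/4$. For a prescribed order, take the largest scale whose dimension bound fits and pad the realization with zeros. A diagonal choice with $\eta\to0$ and $\mathcal A+\mathcal D\to2\kappa$ completes the proof. ∎

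### C.3 Lower Bound

Let $V$ be a trajectory space of step $\sigma>0$, and let $T\in(0,1)$. Consider the functions that are constant on each grid cell contained in $[0,T]$ and vanish elsewhere. Let $W$ consist of those orthogonal to $V$, and let $R$ be the orthogonal projection of $L^2(\mathbb R;\mathbb C^d)$ onto $W$.

The next lemma is the source of the limit of $d$ intervals.

**Lemma 3 (Exchange).** *Let $U$ have step $\sigma$ and $m$ factors. For every finite orthonormal family $\{\phi\}$,*

$$\sum_\phi\big(\|R\phi\|^2-\|RU^*\phi\|^2\big)\le dm .$$

*Proof.* Number the cells $0,\dots,N$, absorbing a power of $F$ into $C$. Identify a step function with the vector polynomial $f(z)=\sum_hf_hz^h$. Then $W$ is the kernel of

$$\Lambda(f)=\sum_hf_h^\top\,\overline{CF^h}$$

on polynomials of degree at most $N$. For a scalar polynomial $b$, we have $\Lambda(bf)=\Lambda(f)\,b(\bar F)$.

The filter acts as multiplication by $U_1(z)/U_2(z)$, a ratio of polynomials of degree $m$. Put

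$$W_0=\{U_2f:\ \deg f\le N-m,\ \Lambda(f)=0\}.$$

Both $W_0$ and $UW_0$ lie in $W$. Lowering the degree by $m$ imposes at most $dm$ linear conditions, so $\dim W_0\ge\dim W-dm$.

Let $R_1$ be the projection onto $UW_0$. Then $\|RU^*\phi\|\ge\|R_1\phi\|$. The sum in the statement is therefore at most $\operatorname{tr}(R-R_1)\le dm$. ∎

**Proposition 2.** *Under Assumptions 1, 3 and 4, let $V_n$ have order $n$ and step $\sigma>0$, with $n\sigma\to0$. Let $Z_n\subset L^2(0,1;\mathbb C^d)$ have dimension at most a fixed $m_0$. If $m_0>0$, assume also that any fixed time is an impact time with probability zero. Then*

$$\ell:=\liminf n\,\mathbb E\operatorname{dist}(X,V_n+Z_n)^2\ge\kappa^2 .$$

*Proof.* We may assume that $\ell$ is finite and pass to a subsequence attaining it.

**Step 1: Random shift and local basis.** Fix $\eta\in(0,1)$ and let $T=1-\eta$. Let $s$ be independent of $X$, with a continuous density $\varrho$ supported in $[0,\eta]$. On $[0,T]$, put $X_s(t)=X(t+s)$. Its jumps occur at $t_l=\tau_l-s$, and its impact measure is diagonal with continuous densities

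$$q_p(t)=\int\varrho(\tau-t)\,\nu_{pp}(d\tau).$$

Let $\delta=T/K$ for an integer $K$, and put $I_j=[(j-1)\delta,j\delta)$ and $\omega_k=2\pi k/\delta$. Define

$$\phi_{pjk}=\delta^{-1/2}e^{\mathrm i\omega_kt}\mathbf 1_{I_j}e_p,\qquad q_{pj}=\inf_{I_j}q_p .$$

For $1\le j\le K$, these functions form an orthonormal basis on $[0,T]$.

Fix finitely many disjoint bounded intervals $\Omega$ of positive length, bounded away from zero, and let $\xi_\Omega=\sup_\Omega|\xi|$. Along a further subsequence, the average of $\|R\phi_{pjk}\|^2$ over $\omega_k\in n\Omega$ converges to some $r^\Omega_{pj}\in[0,1]$. Note that $r^\Omega_{p0}=0$. We will prove

$$1\ge\sum_\Omega\frac{|\Omega|}{2\pi}\sum_{p,j}\delta\,(1-r^\Omega_{pj}),\tag{5}$$

$$d\ge\sum_{p,j}(r^\Omega_{pj}-r^\Omega_{p,j-1})_+\quad\text{for each }\Omega,\tag{6}$$

$$\ell\ge\sum_\Omega\frac{|\Omega|}{2\pi\xi_\Omega^2}\sum_{p,j}\delta\,q_{pj}r^\Omega_{pj}.\tag{7}$$

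All sums over $j$ run from $1$ to $K$.

**Step 2: The dimension constraint (5).** Let $\Pi_T$ project onto the step functions on the grid cells contained in $[0,T]$. Then $\Pi_T-R$ is a projection of rank at most $n$. Since $n\sigma\to0$, we have $\|\Pi_T\phi_{pjk}\|\to1$ uniformly for $\omega_k=O(n)$. Summing over the bands gives $\sum(1-\|R\phi_{pjk}\|^2)\le n+o(n)$. Each band contains $n\delta|\Omega|/(2\pi)+O(1)$ frequencies, and (5) follows.

**Step 3: The interval constraint (6).** Use $U$ with $a=\delta$ and band $\Omega$. Its number of factors $m$ equals the number of $\omega_k\in n\Omega$.

Suppose $\omega_k/n$ stays in a compact subset of the interior of $\Omega$. Lemma 2 gives $\theta(\omega_k+v)-\theta(\omega_k)\to\delta v$, uniformly in $k$ and locally uniformly in $v$. Also $\hat\phi_{pjk}(\omega_k+v)$ does not depend on $k$, and $\phi_{pjk}(t+\delta)=\phi_{p,j-1,k}(t)$. By Plancherel's theorem and dominated convergence,

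$$\|U^*\phi_{pjk}-e^{\mathrm i\theta(\omega_k)}\phi_{p,j-1,k}\|\to0$$

uniformly over these $k$. The omitted frequencies form an arbitrarily small fraction of the band.

Apply Lemma 3 to the $\phi_{pjk}$ with $\omega_k\in n\Omega$ and $r^\Omega_{pj}>r^\Omega_{p,j-1}$. Dividing by $m$ and taking the limit gives (6).

**Step 4: The error constraint (7).** Choose $\epsilon$ so small that all bands lie in $\{\epsilon\le|\xi|<1/\epsilon\}$. Let $\mathcal I=\{k:\epsilon n\le|\omega_k|<n/\epsilon\}$.

Let $S$ be spanned by the functions $t\mathbf 1_{I_j}e_p$ and the $\phi_{pjk}$ with $|\omega_k|<\epsilon n$. Let $\tilde R$ project onto $W\cap S^\perp$. Then

$$\operatorname{rank}(R-\tilde R)\le\dim S\le d\epsilon n/\pi+2dK.\tag{8}$$

On each block, subtract from $X_s$ the multiple of $t$ that equalizes its endpoint values. Integration by parts gives $X_s=G+G_1$ modulo $S$, where

$$G=\sum_{p,j}\sum_{k\in\mathcal I}\frac{c_{pjk}}{\mathrm i\omega_k}\phi_{pjk},\qquad c_{pjk}=\delta^{-1/2}\sum_{t_l\in I_j}D_{l,p}e^{-\mathrm i\omega_kt_l}.$$

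The remainder $G_1$ consists of the jump terms with $|\omega_k|\ge n/\epsilon$ and a term of norm at most $\|Y'\|/(\epsilon n)$. Since $\sum_{p,j}|c_{pjk}|^2\le M^2/\delta$, we have $n\mathbb E\|G_1\|^2\le\epsilon\,\mathbb EM^2+o(1)$.

Round $s$ down to $s'\in\sigma\mathbb Z$. Then $\|X_s-X_{s'}\|^2\le\sigma\operatorname{TV}(X)^2$, and shifting by $s'$ maps $V_n$ into itself. Let $Q_s$ project onto the image under $\tilde R$ of the space $Z_n$ shifted by $s'$. The projection $\tilde R-Q_s$ annihilates $S$ and the shifts of $V_n$ and $Z_n$. Hence $\operatorname{dist}(X,V_n+Z_n)\ge\|(\tilde R-Q_s)X_{s'}\|$, and

$$\big(\sqrt\ell+\sqrt{\epsilon\,\mathbb EM^2}\big)^2\ge\limsup n\big(\mathbb E\|\tilde RG\|^2-\mathbb E\|Q_sG\|^2\big).\tag{9}$$

We estimate the right side using one elementary fact. If $(a_k)$ has $O(n)$ nonzero terms and total variation $O(1)$, then

$$\frac1n\sum_ka_ke^{\mathrm i\omega_kv}\ \text{ is uniformly bounded, and tends to }0\text{ for each }v\notin\delta\mathbb Z.\tag{10}$$

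This follows by summation by parts.

*The input term.* Let $G^\circ$ be built from an independent copy of $X$ and the same $s$. Cauchy–Schwarz in the Hilbert–Schmidt norm, conditionally on $s$, followed by Jensen's inequality gives

$$\mathbb E\|Q_sG\|^2\le\sqrt{m_0}\,\big(\mathbb E|\langle G,G^\circ\rangle|^2\big)^{1/2}.$$

The quantity $n\langle G,G^\circ\rangle$ is a sum over pairs of impacts in a common block. Each pair contributes $\delta^{-1}D_l^\top D^\circ_m$ times a sum of the form (10), with $a_k=n^2\omega_k^{-2}\mathbf 1_{\mathcal I}(k)$ and $v=\tau^\circ_m-\tau_l$. If $m_0>0$, then almost surely $0<|v|<\delta$. The whole expression is bounded by a constant times $MM^\circ$. Dominated convergence gives $n\mathbb E\|Q_sG\|^2\to0$.

*Single impacts.* Write $\mathbb E\,cc^*=\Gamma_0+\Gamma_1$, where $\Gamma_0$ pairs each impact with itself and $\Gamma_1$ pairs distinct impacts. By Assumption 4, $\Gamma_0$ is the matrix of multiplication by $\operatorname{diag}(q_p(t))$ in the family $\phi_{pjk}$. Thus $\Gamma_0$ dominates the diagonal matrix with entries $q_{pj}$.

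*Distinct impacts.* Choose an integer $N=O(n)$ with $\mathcal I\subset[-N/2,N/2]$. Let

$$\mathcal F(v)=\sum_k(1-|k|/N)_+e^{\mathrm i\omega_kv}\ge0$$

be the Fejér kernel. Its coefficients are at least $1/2$ on $\mathcal I$. Express each squared entry of $\Gamma_1$ using two independent copies of $(X,s)$, and sum with these coefficients as weights. This gives

$$\|\Gamma_1\|_{HS}^2\le O(1)\ \mathbb E\sum_{l\ne l'}\sum_{m\ne m'}|D_l||D_{l'}||D_m^\circ||D_{m'}^\circ|\,\mathcal F(t_l-t_m^\circ)\,\mathcal F(t_{l'}-t_{m'}^\circ).$$

Integrate over the shift of the first copy. Its density is bounded and $\mathcal F$ is nonnegative and $\delta$-periodic. So the product of kernels integrates to at most a constant times

$$\sum_k(1-|k|/N)_+^2e^{\mathrm i\omega_kv},\qquad v=(\tau_l-\tau_{l'})-(\tau^\circ_m-\tau^\circ_{m'}).$$

By Assumption 3 and independence, almost surely $v\notin\delta\mathbb Z$. The weights sum to at most $M^2(M^\circ)^2$, which is integrable. By (10) and dominated convergence, $\|\Gamma_1\|_{HS}=o(\sqrt n)$.

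*Combination.* Let $\mathsf G$ be the Gram matrix of the $O(n)$ vectors $\tilde R\phi_{pjk}/(\mathrm i\omega_k)$ with $k\in\mathcal I$. Its operator norm is $O(n^{-2})$, so $\|\mathsf G\|_{HS}=O(n^{-3/2})$. Therefore

$$\mathbb E\|\tilde RG\|^2=\operatorname{tr}\mathsf G(\Gamma_0+\Gamma_1)\ge\sum_{p,j}\sum_{k\in\mathcal I}\frac{q_{pj}}{\omega_k^2}\|\tilde R\phi_{pjk}\|^2-o(1/n).$$

Keep only the frequencies in the fixed bands. By (8), replacing $\tilde R$ by $R$ there changes the sum by $O(\epsilon/n)+o(1/n)$, with the first constant independent of $\epsilon$. Substitute into (9) and let $\epsilon\to0$. This proves (7).

**Step 5: Rounding to intervals.** Fix a band. List the numbers $r^\Omega_{pj}$ row by row, including the initial zero of each row, as one sequence $r_0,r_1,\dots$. Let $b_i$ be the sum of its positive increments up to index $i$. Both $b_i$ and $b_i-r_i$ are nondecreasing, and $b_i\le d$ by (6).

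For $\vartheta$ uniform on $[0,1)$, set

$$\chi_i=\lfloor b_i+\vartheta\rfloor-\lfloor b_i-r_i+\vartheta\rfloor\in\{0,1\}.$$

Then $\mathbb E\chi_i=r_i$. A run of ones can start only when $\lfloor b_i+\vartheta\rfloor$ increases, which happens at most $d$ times. The initial zeros separate the rows. Hence the blocks with $\chi_i=1$ form a random union $E$ of at most $d$ intervals.

Replace each interval with endpoints $a<b$ by $[a+\eta,b]$, discarding it if this is empty. The resulting set $E'$ belongs to $\mathcal E$. Since $\varrho$ is supported in $[0,\eta]$,

$$\sum_p\int_{E_p}q_p\ge\nu(E'),\qquad dT-|E|\ge d-|E'|-2d\eta .$$

Let $\lambda>0$, and add $\lambda^2$ times (5) to (7). Write $r_i=\mathbb E\chi_i$ and use the uniform continuity of $q_p$. We obtain

$$\ell+\lambda^2\ge\sum_\Omega\frac{|\Omega|}{2\pi}\Big(\lambda^2\Phi(\lambda\xi_\Omega)-2d\eta\lambda^2\Big)-o_{\delta\to0}(1).$$

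Let $\delta\to0$ and then $\eta\to0$. Finally, refine the bands and let them exhaust $\mathbb R\setminus\{0\}$. Since $\Phi$ is monotone and integrable,

$$\ell+\lambda^2\ge\frac{\lambda^2}{\pi}\int_0^\infty\Phi(\lambda\xi)\,d\xi=2\lambda\kappa .$$

If $\kappa>0$, taking $\lambda=\kappa$ gives $\ell\ge\kappa^2$. If $\kappa=0$, there is nothing to prove. ∎

### C.4 Optimal Loss Under Increasing Latent Dimension

**Proof of Theorem 1(b).** The upper bound follows from Proposition 1 and Lemma 1(iii). The lower bound follows from Proposition 2 and Lemma 1(i), applied to models within $o(1/n)$ of the infimum. In both cases $H^{-1/2}=o(n^{-1/2})$. ∎

**Proof of Corollary 2.** The deterministic path $X=\mathbf 1_{t\ge\tau}$ satisfies Assumptions 1, 3 and 4. An interval either contains $\tau$ or lies on one side of it, so

$$\Phi(\xi)=\min(\tau,\,1-\tau,\,\xi^{-2}),\qquad\kappa^2=\min(\tau,1-\tau)/\pi^2 .$$

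Algorithm 1 uses only pure exponentials, so Proposition 1 gives the upper bound. Conversely, any $n$ exponentials span a trajectory space of order $n$ and step $0$. Apply Lemma 1(ii) with $H=n^2$, and then Proposition 2 with $m_0=0$. ∎

**Proof of Theorem 1(a).** The upper bound follows as in part (b), since Proposition 1 needs only Assumption 1.

For the lower bound, fix any sequence of models and a trajectory with an impact at $\tau_l$. Almost surely, $\tau_l$ is not an input update time. Choose a compact interval around $\tau_l$ that contains no other impact and no update time. Choose also a coordinate $p$ with $D_{l,p}\ne0$.

On this interval the input is constant and can be carried by one extra state. So for large $H$, the restriction of $\hat X_p$ lies in a trajectory space of order $n+1$ and step $1/H$. Rescale the interval to $[0,1]$ and apply Proposition 2, with $m_0=0$, to the deterministic scalar path $X_p$. It has a single interior jump, so its constant is positive by the computation in Corollary 2.

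Thus $\liminf n\|X-\hat X\|^2>0$ almost surely on the event that an impact occurs. Fatou's lemma and Lemma 1(i) give $\liminf n\mathcal L>0$. Applying this to near-optimal models completes the proof. ∎
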